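# The Tradeoff Between Memory and Rate in Calibrated Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential calibration is studied for a forecaster that carries $M$ bits between rounds, updates them deterministically, and randomizes its forecasts. For any fixed number of outcomes greater than two, the minimax calibration error after $T$ rounds is shown to be $\exp(-\Theta(\sqrt{\ln T\,\ln M}))$ throughout the range $\ln^2T\le M\le T$. A polynomial rate therefore requires polynomial memory, whereas logarithmic memory suffices for two outcomes. The optimal order is attained by a hierarchy of learners restarted on nested epochs. To our knowledge, the converse is the first result showing that limited memory slows down calibration.

## I. Introduction

A probability forecaster is calibrated if, among the rounds in which it issues a given forecast, the outcomes occur with approximately the announced frequencies [1]. Foster and Vohra [2] proved that a randomized forecaster can be calibrated on every sequence of outcomes. Their theorem is a basic tool for learning in games, where best responses to calibrated forecasts lead to correlated equilibria [3].

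With $d+1$ possible outcomes, the standard forecasters divide the probability simplex into about $K=\varepsilon^{-d}$ cells and record the accumulated bias of each cell. They reach error $\varepsilon$ in about $K/\varepsilon^2$ rounds [4]. The rate is polynomial in the horizon, and so is the memory.

Mannor, Shamma and Arslan [5] examined whether this storage can be avoided. Their tracking forecast keeps a single moving average. It is weakly calibrated on all binary sequences, but for larger alphabets its guarantee requires assumptions on the sequence. Abernethy and Mannor [6] later posed efficient calibration beyond binary outcomes as an open problem. We address the quantitative memory side of these questions: *how small can the calibration error be after $T$ rounds with $M$ bits, and can a polynomial rate be retained with subpolynomial memory?*

### A. Main Results

Our starting point is the hierarchical method of Xu and Zhao [7] for memory-constrained bandits. They arrange $K$ arms in a tree of depth $D$ and run one learner per level on nested epochs. Each learner receives aggregated statistics and is erased whenever the level above it moves. Only one path of the tree is stored, at a cost of $DK^{1/D}$ words.

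We carry this idea over to calibration. A fixed tree of forecasts is unsuitable, because the outcomes need not stay near the branch that a slow level has selected. We instead let each level cut the simplex by hyperplanes, and mix the forecasts of all levels in every round. With $D$ levels, error $O(\varepsilon)$ is reached using
$$O\big(DK^{1/D}\ln^2(1/\varepsilon)\big)\ \text{bits}\qquad\text{and}\qquad K\cdot O\big(\varepsilon^{-2}\ln(1/\varepsilon)\big)^D\ \text{rounds}.$$

Our main result is that the price of depth cannot be avoided. With three outcomes, every $M$-bit forecaster has error at least
$$\exp\Big(-O\big(\sqrt{\ln T\,\ln(M+\ln T)}\big)\Big)$$
on some sequence, even if it has a free clock and unlimited computation. The two bounds match up to the constant in the exponent. For every fixed $d\ge2$, they give the following orders.

| Memory | Minimax calibration error |
|---|---|
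| $\ln^aT$, for fixed $a\ge2$ | $\exp(-\Theta(\sqrt{\ln T\,\ln\ln T}))$ |
| $T^\delta$, for $0<\delta\le1$ | $T^{-\Theta(\sqrt\delta)}$ |

For two outcomes, $O(\ln T)$ bits give error $O(T^{-1/4})$ (Appendix F). The obstruction thus appears exactly at three outcomes.

The results concern forecasters whose memory is a deterministic function of the past outcomes. The lower bound does not cover randomized memory updates.

### B. Related Work

Binary calibration admits fast updates [8], while a general polynomial-time method for weak calibration would imply $\mathrm{PPAD}\subseteq\mathrm{RP}$ [9]. Those results concern computation. Peng [10] and Fishelson et al. [11] use nested epochs to obtain horizons polynomial in $d$ at fixed accuracy. They keep $\mathrm{poly}(1/\varepsilon)$ running averages and need $\exp(\mathrm{poly}(1/\varepsilon))$ rounds. Later work sharpens the horizon in high dimension [12], [13]. The published forecasters that we know for three or more outcomes all use memory at least polynomial in $1/\varepsilon$.

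Mixing forecasts so that a weighted residual is small for every outcome is the forecast hedging of Foster and Hart [14]. Such mixtures can be extracted from cutting-plane methods [15], [16]. Farina and Perdomo [17] combine them with an online learner over test functions. We use the same combination, with the learner organized as in [7]. Recursion depth also trades memory against queries in offline convex optimization [18].

Our adversary borrows an idea from Qiao and Valiant [19]: once a forecast has accumulated bias, move to where that bias cannot be undone. Without a memory constraint, this yields polynomial lower bounds. We combine it with the classical splicing argument for automata and with a recursive construction on a parabola. Memory lower bounds for prediction with expert advice [20], [21] rely on a large number of experts. Here each round reveals only one of three symbols.

## II. Problem Formulation

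Fix $d\ge1$. Constants may depend on $d$. Identify the distributions on $d+1$ outcomes with
$$\mathcal P=\Big\{p\in\mathbb R^d_{\ge0}:\ \sum_ip_i\le1\Big\},$$
and identify the outcomes with the vertices of $\mathcal P$. The $\ell_1$ diameter of $\mathcal P$ is at most $2$.

An *$M$-bit forecaster* has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed. In round $t$ it selects a finitely supported distribution $\pi_t=\Pi(t,s_t)$ on $\mathcal P$, draws a forecast $p_t\sim\pi_t$, observes the outcome $y_t$, and moves to $s_{t+1}=U(t,s_t,y_t)$. The maps $\Pi$ and $U$ are arbitrary and may depend on $T$. Only the information carried between rounds counts as memory.

As in [11], the calibration error is
$$\mathrm{Cal}=\frac1T\sum_p\Big\|\sum_{t=1}^T\pi_t(p)(y_t-p)\Big\|_1 .$$
Let $\varepsilon_d^*(T,M)$ be the infimum, over $M$-bit forecasters, of the maximum of $\mathrm{Cal}$ over outcome sequences.

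Our bounds also apply to the expected realized error, in which $\pi_t(p)$ is replaced by $\mathbb I(p_t=p)$. On a fixed sequence, that expectation is at least $\mathrm{Cal}$ by Jensen's inequality. Conversely, suppose that the forecasts lie in a fixed set of $O(K)$ points, and that $y_t$ is chosen adaptively without seeing $p_t$. Each coordinate of $\sum_t(\mathbb I(p_t=p)-\pi_t(p))(y_t-p)$ is a martingale with second moment at most $\mathbb E\sum_t\pi_t(p)$. By Cauchy–Schwarz, the expected realized error exceeds the worst-case $\mathrm{Cal}$ by at most $O(\sqrt{K/T})$.

## III. Hierarchical Calibration with Memory Constraints

### A. Levels, Probes and Epochs

Let $1/\varepsilon\ge2$ be an integer, let $K=\varepsilon^{-d}$, and choose a depth $1\le D\le\log_2K$. By Lemma 6 in Appendix A, there is an integer $b=O(K^{1/D}\ln K^{1/D})$, with $b\ge K^{1/D}$, having the following property. Every convex $Q\subseteq\mathcal P$ of positive volume contains a list $\mathrm{Net}(Q)$ of $b$ points that meets every convex subset of $Q$ of volume at least $K^{-1/D}\mathrm{vol}(Q)$. Fix one such list for each $Q$. If $Q$ has volume zero, use any $b$ points of $\mathcal P$.

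Level $j$ stores $b$ *directions* $\theta^{j,1},\dots,\theta^{j,b}\in[-1,1]^d$. Starting from $Q_0=\mathcal P$, the directions determine *probes* $p^{j,i}$ and convex sets $Q_j$ by
$$
\begin{aligned}
(p^{j,1},\dots,p^{j,b})&=\mathrm{Net}(Q_{j-1}),\\
Q_j&=\{y\in Q_{j-1}:\langle\theta^{j,i},y-p^{j,i}\rangle>0\ \text{ for all } i\}.
\end{aligned}\tag{1}
$$
Each direction tracks the bias at its probe. The next lemma shows that $Db$ probes suffice to hedge against every outcome.

**Lemma 1.** *For any directions, there are weights $w^{j,i}\ge0$ summing to one such that*
$$\sum_{j,i}w^{j,i}\langle\theta^{j,i},y-p^{j,i}\rangle\le2\varepsilon\qquad\text{for all }y\in\mathcal P.$$

*Proof.* See Appendix B. ∎

Fix one choice of weights for each collection of directions. Set
$$H=Dbd/\varepsilon^2,\qquad L_j=H^{D-j},\qquad T_0=H^D.$$
For $0\le j\le D$, divide time into consecutive *level-$j$ epochs* of $L_j$ rounds. Level $j\ge1$ takes one learning step per level-$j$ epoch and is erased after each level-$(j-1)$ epoch.

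### B. The Forecaster

Write $\theta^j\in\mathbb R^{bd}$ for the concatenated directions of level $j$. Each level also stores an accumulator $g^j\in\mathbb R^{bd}$.

**Algorithm 1.** Initialize all $\theta^j$ and $g^j$ to zero. In round $t$:

1. Compute the probes from (1) and the weights from Lemma 1.
2. With probability $w^{j,i}$, forecast $p^{j,i}$ rounded down coordinatewise to multiples of $\varepsilon$.
3. Observe $y_t$. For all $j,i$, put $r_t^{j,i}=w^{j,i}(y_t-p^{j,i})$. Round its coordinates toward zero to multiples of $1/T_0$, and add the result $\tilde r_t^{j,i}$ to $g^{j,i}$.
4. For each $j$ such that $L_j$ divides $t$, replace $\theta^j$ by the projection of $\theta^j+\varepsilon g^j/L_j$ onto $[-1,1]^{bd}$, and set $g^j=0$.
5. For each $j$ such that $L_{j-1}$ divides $t$, set $\theta^j=0$.

## IV. Memory Complexity and Calibration Performance

**Theorem 1.** *Algorithm 1 uses $O(DK^{1/D}\ln^2(1/\varepsilon))$ bits. For every $T\ge T_0$ and every outcome sequence,*
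$$\mathrm{Cal}\le(d+7)\varepsilon.$$
*Moreover, $T_0\le K\big(C\varepsilon^{-2}\ln(1/\varepsilon)\big)^D$ for a constant $C$.*

We decompose the error according to the lifetimes of the probes. The bias discarded at the end of a lifetime is controlled by the regret of the corresponding learner.

*Proof of Theorem 1.* The probes of level $j$ depend only on $\theta^1,\dots,\theta^{j-1}$. They are therefore constant during each level-$(j-1)$ epoch. Rounding the forecasts costs at most $d\varepsilon$ per round. Rounding the residuals costs at most $Dbd/T_0\le\varepsilon$ per round. By the triangle inequality,
$$T\cdot\mathrm{Cal}\le(d+1)\varepsilon T+\sum_{j=1}^D\sum_I\Big\|\sum_{t\in I}\tilde r^j_t\Big\|_1,\tag{2}$$
where $I$ ranges over the level-$(j-1)$ epochs, the last of which may be truncated.

Within $I$, level $j$ performs projected gradient ascent on the vectors $g^j/L_j$. Let $w_t^j=\sum_iw_t^{j,i}$. If these weights sum to $mL_j$ over a level-$j$ epoch, then $m\le1$, and the corresponding vector satisfies $\|g^j/L_j\|_2^2\le4m^2\le4m$. Lemma 7, multiplied by $L_j$, gives
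$$\Big\|\sum_{t\in I}\tilde r^j_t\Big\|_1\le\sum_{t\in I}\langle\theta^j_t,\tilde r^j_t\rangle+\frac{L_jbd}{2\varepsilon}+2\varepsilon\sum_{t\in I}w_t^j .$$
Sum this over $j$ and $I$. The first terms total at most $3\varepsilon T$, by Lemma 1 and the rounding bound. Level $j$ has at most $2T/(HL_j)$ lifetimes, so the second terms total at most $TDbd/(H\varepsilon)=\varepsilon T$. The third terms total $2\varepsilon T$. Substitution in (2) proves the error bound.

Since $Db=O(K^{1/D}\ln(1/\varepsilon))$, the bound on $T_0$ follows, and $\ln T_0=O(D\ln(1/\varepsilon))$. The state consists of $2Dbd$ numbers. Each is a multiple of $\varepsilon/T_0^2$ of magnitude at most $T_0$, and so occupies $O(\ln T_0)$ bits. ∎

The forecasts lie on a grid of $O(K)$ points and $T_0\ge K/\varepsilon^2$. The expected realized error is thus $O(\varepsilon)$ against adaptive adversaries as well.

**Corollary 1.** *For each fixed $D$, error $\tilde O(T^{-1/(d+2D)})$ is attainable with $\tilde O(T^{d/(D(d+2D))})$ bits.*

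The case $D=1$ recovers the classical grid guarantee. Taking $D=2$ reduces the memory to about its square root, at the cost of a factor of about $\varepsilon^{-2}$ in the horizon.

## V. A Matching Lower Bound

**Theorem 2.** *Let $d\ge2$ and let $T,M$ be positive integers. Put*
$$n=2M+\lceil2\log_2T\rceil+1,\qquad k=400n^2,\qquad Z=\big\lceil e^{\sqrt{\ln T\,\ln k}}\big\rceil .$$
*Then $\varepsilon_d^*(T,M)\ge Z^{-150}$.*

The argument has three parts. First, a forecaster with little memory can rarely accumulate bias in $n$ separate regions during the same time window. Second, an adversary that leaves each region once it is biased can arrange for $n$ such biases to coexist. It follows that this adversary rarely moves. Third, when it rarely moves, the forecaster must concentrate near the current mean, where sampling noise soon creates bias and triggers another move.

It suffices to treat $d=2$. For larger $d$, use only the outcomes $0,e_1,e_2$ and project the forecasts onto the first two coordinates. This does not increase the error.

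A *window* is an interval of rounds. For a set $A$ of forecasts and a window $I$, define
$$R_A(I)=\sum_{t\in I}\sum_{p\in A}\pi_t(p)(y_t-p),\qquad m_A(I)=\sum_{t\in I}\pi_t(A).$$
If $\mathrm{Cal}\le\varepsilon$ on all sequences, then
$$\|R_A([1,t])\|_1\le\varepsilon T\qquad\text{for all }A\text{ and all }t\le T.\tag{3}$$
Indeed, given $\sigma\in\{\pm1\}^2$, continue after round $t$ with a vertex maximizing $\langle\sigma,\cdot\rangle$. Then $\langle\sigma,R_A\rangle$ never decreases, and it ends at a value of at most $\varepsilon T$.

One of $e_1,e_2$ is at $\ell_1$ distance at least one from the mean of $\pi_1$. Hence (3) gives $\varepsilon\ge1/T$, which proves the theorem when $T\le Z^{150}$.

From now on, let $T>Z^{150}$, and suppose for a contradiction that $\mathrm{Cal}\le\varepsilon:=Z^{-72}$ on all sequences. Define the integer $J$ by
$$Z^{J+105}<T\le Z^{J+106}.$$
Then $45\le J\le\ln T/\ln Z\le\ln Z/\ln k$. In particular, $Z\ge k^J\ge400^{45}$ and $n\sqrt T\le\varepsilon T$.

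### A. A Tree of Boxes on a Parabola

For $x\in[\frac14,\frac12]$, let $\mu(x)=(x,x^2)\in\mathcal P$. We construct a tree with leaves at level $0$ and root at level $J$. Its parameters are
$$N=Z^6,\qquad\rho_0=Z^{-12},\qquad\lambda_0=Z^{30},$$
$$\rho_j=\tfrac12k^{j-J},\qquad\lambda_j=Z^{34+j}\qquad(1\le j\le J).$$
Note that $\rho_j\ge1/Z$ for $j\ge1$, and that $\lambda_J\ge\varepsilon T$.

Each node $v$ has an anchor $a_v$, and the root has anchor $1/4$.

- A node $v$ of level $j\ge2$ has $n$ *groups* of $2n$ children. Child $i$ of group $g$ has anchor $a_v+(200ng+10i)\rho_{j-1}$, where $0\le g<n$ and $0\le i<2n$.
- A node $v$ of level $1$ has $2N$ leaves, with anchors $a_v+10i\rho_0$ for $0\le i<2N$.

By induction, all anchors below a level-$j$ node $v$ lie in $[a_v,a_v+\rho_j/2]$. Distinct level-$j$ anchors are at least $10\rho_j$ apart.

For a node $v$ of level $j$, define two affine functions and a *box*:
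$$\xi_v(p)=p_1-a_v,\qquad\ell_v(p)=p_2-2a_vp_1+a_v^2,$$
$$B_v=\{p\in\mathcal P:\ |\xi_v(p)|\le\rho_j,\ |\ell_v(p)|\le\rho_j^2\}.$$
Both gradients have $\ell_\infty$ norm one, and $\ell_v(\mu(x))=(x-a_v)^2$. With $\delta=a_u-a_v$, we have
$$\xi_v=\xi_u+\delta,\qquad\ell_v=\ell_u+2\delta\xi_u+\delta^2.$$
These identities show that each box contains the boxes of its children, and that boxes of the same level are disjoint. The complement of $B_v$ is covered by the four *sides* $\{\pm\xi_v>\rho_j\}$ and $\{\pm\ell_v>\rho_j^2\}$.

Each node has *test sets*, all contained in its box.

- A leaf $u$ has $B_u^+=B_u\cap\{\ell_u>0\}$ and $B_u^-=B_u\cap\{\ell_u\le0\}$.
- An internal node $v$ has the intersections of $B_v$ with the sides of its children. A level-$1$ node also has the test sets of its leaves.

There are at most $4N(2n^2)^{J-1}$ nodes and at most six times as many test sets. Both counts are at most $Z^7$.

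The *charge* $\chi_v(I)$ is the maximum of $\|R_A(I)\|_1$ over the test sets $A$ of $v$. For an internal node $v$, let $\tau_v(I)$ be the $n$-th largest charge among its children.

### B. Blocking

Consider each triple $(I,s,s')$ for which some outcome string on the window $I$ takes the forecaster from state $s$ to state $s'$. Fix one such string and call it *canonical*. There are at most $T^24^M<2^n$ triples. For each triple and each internal node, select the $n$ children with the largest charges on the canonical string, breaking ties arbitrarily.

Pair consecutive children of the node, and *block* one child of each pair independently and uniformly. A given set of $n$ children contains no blocked child with probability at most $2^{-n}$. By a union bound, applied separately at each node, we can fix the blocked children so that

> for every triple and every internal node, one of the $n$ selected children is blocked.

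Each group retains $n$ unblocked children, and each level-$1$ node retains $N$.

### C. The Adversary

The adversary *visits* the root for all $T$ rounds. While visiting a leaf $u$, it sets $x_t=a_u$ and draws a fresh outcome with mean $\mu(x_t)$. While visiting an internal node, it performs one *sweep* after another. A sweep visits some of the unblocked children, from left to right.

Let $I$ consist of the rounds elapsed in the current sweep. The visit to a child $u$ of level $j$ stops as soon as

- $\chi_u(I)\ge\lambda_j$, if $j\ge1$;
- $|\langle\nabla\ell_u,R_A(I)\rangle|\ge\lambda_0$ for some $A\in\{B_u^+,B_u^-\}$, if $j=0$.

Let $A_u$ be a test set that triggers the stop. The conditions are checked before each round, from the root downward. Stopping a visit abandons everything in progress below it. A visit may be empty, but the first visit of a sweep is not, so the process always advances.

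A residual changes by at most $2$ per round. Using (3) for the root, we obtain
$$\chi_v(I)\le3\lambda_j\quad\text{for each window $I$ inside a visit to a node $v$ of level $j\ge1$.}\tag{4}$$

To specify the sweeps, put $\varphi_{u,\kappa}=\ell_u-\kappa\xi_u$.

*Sweeps at level $j\ge2$.* Let $\kappa_j=40n\rho_{j-1}$, so that $7/Z\le\kappa_j\le1/2$. When the visit to a child $u$ stops, choose $\kappa\in\{\kappa_j,2\kappa_j\}$ such that
$$|\langle\nabla\varphi_{u,\kappa},R_{A_u}(I)\rangle|\ge\lambda_{j-1}/Z.\tag{5}$$
Such a choice exists. Write $R=R_{A_u}(I)$, and suppose that both values were below $s=\lambda_{j-1}/Z$. Then $|R_1|<2s/\kappa_j$ and $|\langle\nabla\ell_u,R\rangle|<3s$. This gives $\|R\|_1<7s/\kappa_j\le\lambda_{j-1}$, contrary to the stopping rule.

Call $u$ *positive* or *negative* according to the sign of the inner product in (5). The sweep begins with the first unblocked child of the first group. After a negative child, it proceeds to the next unblocked child of the same group. After a positive child, it proceeds to the first unblocked child of the next group. It is *complete* once it has found $n$ negative children in one group, or $n$ positive children. This takes at most $n^2$ visits.

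*Sweeps at level $1$.* The sweep visits all $N$ unblocked leaves in order and is then complete. Let $\kappa_1=40N\rho_0$. When the visit to a leaf $u$ stops, set $f_u=\ell_u$ if the triggering inner product is positive, and $f_u=-\varphi_{u,\kappa_1}$ otherwise.

All the functions $\varphi_{u,\kappa}$ and $f_u$ used here have gradients of $\ell_\infty$ norm at most $2$.

### D. Analysis

Let $\bar R_A(I)$ denote $R_A(I)$ with each $y_t$ replaced by $\mu(x_t)$ and with the same $\pi_t$. Define
$$\zeta_t=\sum_u\pi_t(A_u)\langle\nabla f_u,y_t-\mu(x_t)\rangle,$$
where $u$ ranges over the leaves already left in the current level-$1$ sweep. These are martingale differences. Since the leaf boxes are disjoint, $|\zeta_t|\le4$.

Let $\mathcal G$ be the event that
$$\|R_A(I)-\bar R_A(I)\|_1\le n\sqrt{|I|},\qquad\Big|\sum_{t\in I}\zeta_t\Big|\le n\sqrt{|I|}\tag{6}$$
for every window $I$ and every $A$ that is a test set, a box, or a side of the root. There are at most $T$ such sets. Lemma 8 gives
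$$\Pr(\mathcal G^c)\le T^2\big(4Te^{-n^2/8}+2e^{-n^2/32}\big)\le1/T.$$

The first lemma is where the memory constraint takes effect.

**Lemma 2.** *On $\mathcal G$, any disjoint windows $I_1,I_2,\dots$ and any internal nodes $v_1,v_2,\dots$ satisfy*
$$\sum_i\tau_{v_i}(I_i)\le TZ^{-40}.$$

*Proof.* See Appendix C. ∎

Every complete sweep that is not too long contributes to this sum.

**Lemma 3.** *On $\mathcal G$, a complete sweep of a level-$j$ node $v$, occupying the window $I$, satisfies*
$$\tau_v(I)\ge\begin{cases}\lambda_{j-1}/(2Z)-n\sqrt{|I|},&j\ge2,\\[2pt]\lambda_0/8-n\sqrt{|I|}/(2N),&j=1.\end{cases}$$

*Proof.* See Appendix D. ∎

Let $V_j$ be the total number of nonempty visits to level-$j$ nodes. Let $q_t$ be the probability that $\pi_t$ assigns to the box of the current leaf. The next two lemmas bound the weight outside and inside this box.

**Lemma 4.** *On $\mathcal G$,*
$$\sum_{t=1}^T(1-q_t)\le64\varepsilon T+\sum_{j=1}^J\frac8{\rho_{j-1}^2}\Big(3\lambda_jV_{j-1}+n\sqrt{TV_{j-1}}\Big).$$

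**Lemma 5.** $\ \mathbb E\sum_{t=1}^Tq_t^2\le576\lambda_0^2\,\mathbb EV_0$.

*Proofs.* See Appendix E. ∎

*Proof of Theorem 2.* Work first on $\mathcal G$. Let $F_j$ count the complete sweeps at level $j$. Their windows are disjoint. Lemmas 2 and 3 and Cauchy–Schwarz give, for $j\ge2$,
$$\frac{F_j\lambda_{j-1}}{2Z}\le TZ^{-40}+n\sqrt{TF_j}.$$
One of the terms on the right is at least half of the left side. Since $\lambda_{j-1}\ge Z^{35}$,
$$F_j\le\max\Big\{\frac{4TZ^{-39}}{\lambda_{j-1}},\frac{16n^2Z^2T}{\lambda_{j-1}^2}\Big\}\le\frac{16n^2TZ^{-33}}{\lambda_{j-1}}.$$
The same argument at level $1$ gives
$$F_1\le\max\Big\{\frac{16TZ^{-40}}{\lambda_0},\frac{64n^2T}{N^2\lambda_0^2}\Big\}\le TZ^{-67}.$$

Each visit contains at most one incomplete sweep. Thus $V_{j-1}\le n^2(F_j+V_j)$ for $j\ge2$, and $V_0\le N(F_1+V_1)$. Also, $V_J=1\le TZ^{-33}/\lambda_J$. Unrolling the recursion and using $33n^{2J}\le Z$ yields
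$$V_j\le\frac{TZ^{-32}}{\lambda_j}\quad(j\ge1),\qquad V_0\le2TZ^{-61}.\tag{7}$$

Substitute (7) in Lemma 4. The term with $j=1$ is at most
$$8Z^{24}(6Z^{-26}+2nZ^{-30})T\le T/Z.$$
Each term with $j\ge2$ is at most
$$8Z^2(3Z^{-31}+nZ^{-33})T\le TZ^{-28}.$$
As $J\le Z$, it follows that $\sum_tq_t\ge T/2$. Hence $\sum_tq_t^2\ge T/4$ on $\mathcal G$.

Finally, $V_0\le T$ always, so (7) gives $\mathbb EV_0\le2TZ^{-61}+1$. Lemma 5 now implies
$$\frac T8\le\mathbb E\sum_tq_t^2\le\frac{1152\,T}Z+576Z^{60}<\frac T8,$$
a contradiction. ∎

## VI. The Optimal Tradeoff

**Theorem 3.** *For every $d\ge2$ there are $c,C>0$ such that, for all sufficiently large $T$ and all $M$ with $\ln^2T\le M\le T$,*
$$e^{-C\sqrt{\ln T\ln M}}\le\varepsilon^*_d(T,M)\le e^{-c\sqrt{\ln T\ln M}}.$$

*Proof.* In this range $\ln k=O(\ln M)$, so Theorem 2 gives the lower bound.

For the upper bound, put $\Lambda=\sqrt{\ln T\ln M}\ge\ln M$. For a small constant $c'>0$, choose
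$$1/\varepsilon=\lceil e^{c'\Lambda}\rceil,\qquad D=\Big\lceil\frac{5d\ln(1/\varepsilon)}{\ln M}\Big\rceil.$$
Then $K^{1/D}\le M^{1/5}$. For large $T$ we also have $\ln(1/\varepsilon)\le2c'\Lambda$, $D\le2\Lambda/\ln M$, and $D\le\log_2K$. Consequently
$$\ln T_0=O(D\ln(1/\varepsilon))=O(c'\ln T),$$
and $T_0\le T$ if $c'$ is small enough. The memory in Theorem 1 is
$$O(M^{1/5}\Lambda\ln T)=O\big(M^{19/20}\sqrt{\ln M}\big),$$
which is at most $M$ for large $T$. The error is at most $(d+7)e^{-c'\Lambda}\le e^{-c'\Lambda/2}$. ∎

**Corollary 2.** *For a fixed $d\ge2$, the error $\varepsilon_d^*(T,M)$ is $T^{-\Omega(1)}$ if and only if $M=T^{\Omega(1)}$.*

The same order holds for the quadratic calibration score
$$\frac1T\sum_p\frac{\|R_{\{p\}}([1,T])\|_2^2}{m_{\{p\}}([1,T])},$$
where the sum is over forecasts of positive weight. This score lies between $\mathrm{Cal}^2/d$ and $2\,\mathrm{Cal}$, so only the constants in Theorem 3 change. It is also the average swap regret of the forecasts under squared loss.

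## VII. Conclusions and Discussions

We determined, up to constants in the exponent, how the rate of calibration depends on deterministically updated memory. For three or more outcomes, a hierarchy of restarted learners attains the optimal order at every memory size from $\ln^2T$ to $T$. The difference from two outcomes is geometric. On a parabola, avoiding a set of means prevents a calibrated forecaster from using the nearby forecasts. On a line, those forecasts remain usable as averages of the means on either side.

The constants in the two exponents are far apart, and their optimal dependence on $d$ is unknown. The splicing argument also relies on deterministic updates. It extends to randomized updates when the bound on $\mathrm{Cal}$ holds for every realization of the random bits, since those bits can then be fixed. Whether randomized updates improve the tradeoff for guarantees in expectation remains open.

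## References

[1] A. P. Dawid, "The well-calibrated Bayesian," *J. Amer. Statist. Assoc.*, 1982.

[2] D. P. Foster and R. V. Vohra, "Asymptotic calibration," *Biometrika*, 1998.

[3] D. P. Foster and R. V. Vohra, "Calibrated learning and correlated equilibrium," *Games Econ. Behav.*, 1997.

[4] S. Mannor and G. Stoltz, "A geometric proof of calibration," *Math. Oper. Res.*, 2010.

[5] S. Mannor, J. S. Shamma, and G. Arslan, "Online calibrated forecasts: Memory efficiency versus universality for learning in games," *Machine Learning*, 2007.

[6] J. Abernethy and S. Mannor, "Does an efficient calibrated forecasting strategy exist?" *COLT*, 2011.

[7] X. Xu and Q. Zhao, "Memory-constrained no-regret learning in adversarial multi-armed bandits," arXiv:2002.11804.

[8] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," *COLT*, 2011.

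[9] E. Hazan and S. M. Kakade, "(Weak) calibration is computationally hard," *COLT*, 2012.

[10] B. Peng, "High dimensional online calibration in polynomial time," 2025.

[11] M. Fishelson, N. Golowich, M. Mohri, and J. Schneider, "High-dimensional calibration from swap regret," arXiv:2505.21460.

[12] M. Fishelson and M. Mohri, "High-dimensional online calibration from harmonic weights," arXiv:2610.07740.

[13] "Sharp bounds for high-dimensional online calibration," arXiv:2612.46695.

[14] D. P. Foster and S. Hart, "Forecast hedging and calibration," *J. Polit. Econ.*, 2021.

[15] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[16] B. H. Zhang et al., "Expected variational inequalities," *ICML*, 2025.

[17] G. Farina and J. C. Perdomo, "An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization," arXiv:2604.19592.

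[18] M. Blanchard, J. Zhang, and P. Jaillet, "Memory-constrained algorithms for convex optimization," *NeurIPS*, 2023.

[19] M. Qiao and G. Valiant, "Stronger calibration lower bounds via sidestepping," *STOC*, 2021.

[20] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," *STOC*, 2022.

[21] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *FOCS*, 2023.

[22] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[23] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## Appendix A: Existing Tools

**Lemma 6.** *For $r\ge2$, every bounded convex $Q\subset\mathbb R^d$ of positive volume contains $O(r\ln r)$ points that meet every convex subset of volume at least $\mathrm{vol}(Q)/r$.*

This combines two standard results [22]. By John's theorem, such a subset contains an open ellipsoid with at least a $d^{-d}$ fraction of its volume. By the Haussler–Welzl net theorem, a family of bounded VC dimension has a set of $O(\alpha^{-1}\ln\alpha^{-1})$ points meeting all its members of probability at least $\alpha\le1/2$. Apply this to open ellipsoids and the uniform distribution on $Q$, with $\alpha=d^{-d}/r$.

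**Lemma 7** (projected gradient ascent [23])**.** *Let $\theta_1=0$, and let $\theta_{h+1}$ be the projection of $\theta_h+\eta g_h$ onto $[-1,1]^m$. For any finite sequence of vectors $g_h$,*
$$\Big\|\sum_hg_h\Big\|_1\le\sum_h\langle\theta_h,g_h\rangle+\frac m{2\eta}+\frac\eta2\sum_h\|g_h\|_2^2.$$

**Lemma 8** (Azuma–Hoeffding)**.** *A sum of $L$ martingale differences, each of magnitude at most $a$, exceeds $s\sqrt L$ in magnitude with probability at most $2e^{-s^2/(2a^2)}$.*

## Appendix B: Proof of Lemma 1

The convex set $Q_j$ contains no probe of level $j$. Whenever $Q_{j-1}$ has positive volume, the net property therefore gives $\mathrm{vol}(Q_j)<K^{-1/D}\mathrm{vol}(Q_{j-1})$. It follows that $\mathrm{vol}(Q_D)<\varepsilon^d\,\mathrm{vol}(\mathcal P)$.

Suppose that some $y\in\mathcal P$ satisfied $\langle\theta^{j,i},y-p^{j,i}\rangle>2\varepsilon$ for all $j,i$. Every point of $(1-\varepsilon)y+\varepsilon\mathcal P$ is within $\ell_1$ distance $2\varepsilon$ of $y$, so this set would lie in $Q_D$. Its volume is $\varepsilon^d\,\mathrm{vol}(\mathcal P)$, a contradiction. Thus
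$$\max_{y\in\mathcal P}\ \min_w\ \sum_{j,i}w^{j,i}\langle\theta^{j,i},y-p^{j,i}\rangle\le2\varepsilon.$$
The expression is affine in each of $y$ and $w$, and the minimax theorem completes the proof. ∎

## Appendix C: Proof of Lemma 2

*Blocked boxes receive little weight.* Let $u$ be a blocked node of level $j$. It is never visited, so $|x_t-a_u|\ge9\rho_j$ in every round. For $p\in B_u$, this gives $\ell_u(\mu(x_t))-\ell_u(p)\ge80\rho_j^2$. By (3) and (6), $\|\bar R_{B_u}([1,T])\|_1\le2\varepsilon T$. Hence
$$m_{B_u}([1,T])\le\varepsilon T/\rho_0^2=Z^{24}\varepsilon T.\tag{8}$$

*Actual residuals are close to canonical ones.* For each window $I_i$, take the canonical string associated with the actual states at its two ends. Let $G_A(I_i)$ be the residual produced by that string, and put
$$\delta_i=\max_A\|R_A(I_i)-G_A(I_i)\|_1,$$
where $A$ ranges over all test sets.

Fix a test set, a coordinate and a sign. Substitute the canonical strings in exactly those windows where this coordinate of $R_A-G_A$ has this sign. The states at the ends of the windows are unchanged, so the other rounds contribute as before. Both the original and the spliced sequence satisfy (3). The selected differences therefore sum to at most $2\varepsilon T$ in magnitude. Summing over test sets, coordinates and signs gives
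$$\sum_i\delta_i\le8Z^7\varepsilon T.$$

*Combining the two bounds.* By the choice of blocked nodes, $v_i$ has a blocked child $u_i$ whose canonical charge is at least the $n$-th largest canonical charge. Actual and canonical charges differ by at most $\delta_i$, and so do their order statistics. Thus
$$\tau_{v_i}(I_i)\le\chi_{u_i}(I_i)+2\delta_i\le2m_{B_{u_i}}(I_i)+2\delta_i.$$
The windows are disjoint and there are at most $Z^7$ blocked nodes. By (8),
$$\sum_i\tau_{v_i}(I_i)\le(2Z^{31}+16Z^7)\varepsilon T\le TZ^{-40}.\qquad∎$$

## Appendix D: Proof of Lemma 3

Let $u$ be a child of $v$, and write $\rho=\rho_{j-1}$. Take $p\in B_u$, $\kappa\ge\rho$, and $\Delta=x-a_u$. Then $\varphi_{u,\kappa}(\mu(x))=\Delta(\Delta-\kappa)$ and $|\varphi_{u,\kappa}(p)|\le2\kappa\rho$. Therefore
$$\varphi_{u,\kappa}(\mu(x))-\varphi_{u,\kappa}(p)\ \begin{cases}\le0,&4\rho\le\Delta\le\kappa/2,\\ \ge0,&\Delta\ge2\kappa.\end{cases}\tag{9}$$

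*The case $j\ge2$.* Here $\kappa\in\{40n\rho,80n\rho\}$. Suppose that the sweep ends with $n$ negative children in one group. After leaving any one of them, the adversary remains to its right within that group. Thus $10\rho\le\Delta\le20n\rho\le\kappa/2$ for the rest of the sweep.

Suppose instead that the sweep ends with $n$ positive children. After leaving any one of them, the adversary remains in later groups. Thus $\Delta\ge180n\rho\ge2\kappa$ for the rest of the sweep.

In both cases, (9) shows that the later drift of the inner product in (5) is zero or has the same sign as that inner product. By (6), noise changes it by at most $2n\sqrt{|I|}$. Each of these $n$ children therefore satisfies
$$2\chi_u(I)\ge\lambda_{j-1}/Z-2n\sqrt{|I|},$$
which proves the claim.

*The case $j=1$.* Consider the moment when a leaf $u$ is left. By (4), the residual on $A_u$ since the start of the sweep has norm at most $3\lambda_1$. Its inner product with $\nabla f_u$ is therefore at least
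$$\lambda_0-3\kappa_1\lambda_1=Z^{30}-120Z^{29}\ge\lambda_0/2.$$
All later rounds of the sweep have $10\rho_0\le\Delta\le\kappa_1/2$, and the drift of this inner product is nonnegative in those rounds. For $f_u=-\varphi_{u,\kappa_1}$ this is (9). For $f_u=\ell_u$ it follows from $\Delta^2\ge\rho_0^2$.

The later noise, summed over all $N$ leaves, equals $\sum_{t\in I}\zeta_t$. By (6),
$$\sum_u\langle\nabla f_u,R_{A_u}(I)\rangle\ge N\lambda_0/2-n\sqrt{|I|}.$$
Fewer than $n$ leaves have charge above $\tau_v(I)$, and every leaf has charge at most $3\lambda_1$ by (4). The left side is thus at most $6n\lambda_1+2N\tau_v(I)$. Since $6n\lambda_1\le N\lambda_0/4$, the claim follows. ∎

## Appendix E: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $I$ be a visit to a child $u$ of a level-$j$ node $v$, and write $\rho=\rho_{j-1}$. During $I$,
$$0\le\xi_u(\mu(x_t))\le\rho/2,\qquad0\le\ell_u(\mu(x_t))\le\rho^2/4.$$
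For each side $S$ of $u$, one of the functions $f\in\{\pm\xi_u,\pm\ell_u\}$ therefore satisfies $f(p)-f(\mu(x_t))\ge\rho^2/2$ for all $p\in S$ and $t\in I$. With $A=B_v\cap S$, inequalities (4) and (6) give
$$\tfrac12\rho^2m_A(I)\le\|\bar R_A(I)\|_1\le3\lambda_j+n\sqrt{|I|}.$$
Summing over the four sides,
$$m_{B_v\setminus B_u}(I)\le8\rho^{-2}\big(3\lambda_j+n\sqrt{|I|}\big).$$
Over all visits at level $j-1$, the terms $\sqrt{|I|}$ sum to at most $\sqrt{TV_{j-1}}$.

The same argument for the sides of the root, using (3), bounds the total weight outside the root box by $8\rho_J^{-2}\cdot2\varepsilon T=64\varepsilon T$. A forecast outside the current leaf box lies either outside the root box or in $B_v\setminus B_u$ for some parent and child on the current path. Adding the bounds proves the lemma. ∎

*Proof of Lemma 5.* During a nonempty visit to a leaf $u$, consider
$$X^-=\langle\nabla\ell_u,R_{B_u^-}\rangle,\qquad X^+=-\langle\nabla\ell_u,R_{B_u^+}\rangle,$$
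with the residuals accumulated from the start of the current level-$1$ sweep.

Given the past, $\ell_u(y_t)$ has mean zero. Its variance is at least $1/16$, because the outcome $e_2$ has probability $a_u^2\ge1/16$ and $\ell_u(e_2)\ge1$. By the definition of $B_u^\pm$, the increment of $X^\pm$ has nonnegative conditional mean. Its conditional variance is at least $\pi_t(B_u^\pm)^2/16$.

Before each round of the visit, $|X^\pm|<\lambda_0$. Hence the conditional expected increment of
$$\Phi=(X^++\lambda_0)^2+(X^-+\lambda_0)^2$$
is at least
$$\frac{\pi_t(B_u^+)^2+\pi_t(B_u^-)^2}{16}\ge\frac{q_t^2}{32}.$$
Throughout the visit, including its end, $0\le\Phi\le2(2\lambda_0+2)^2\le18\lambda_0^2$. The increments over all $T$ rounds thus sum to at most $18\lambda_0^2V_0$. Taking expectations completes the proof. ∎

## Appendix F: Two Outcomes

For comparison, we record a rate for the tracking forecast of [5]. Let $z_1=0$ and $z_{t+1}=z_t+\gamma(y_t-z_t)$, stored to precision $T^{-2}$. Take $\gamma=T^{-3/4}$ and $h=1/\lceil T^{1/4}\rceil$. Forecast each multiple $c$ of $h$ in $[0,1]$ with probability $\psi_c(z_t)=\max\{0,1-|z_t-c|/h\}$.

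An antiderivative $\Psi_c$ of $\psi_c$ varies by at most $h$ and satisfies
$$\Psi_c(z_{t+1})-\Psi_c(z_t)=\gamma\psi_c(z_t)(y_t-z_t)+O(\gamma^2/h).$$
Telescoping over $t$ and summing over the grid gives
$$\mathrm{Cal}=O\Big(h+\frac1{\gamma T}+\frac\gamma{h^2}\Big)=O(T^{-1/4}).$$
The only stored quantity is $z_t$, which occupies $O(\ln T)$ bits.
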